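# On the Number of Weight Vectors Needed to Bound the Union Probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many lower bounds on the probability of a union of $N$ events, including those of Gallot–Kounias and Yang–Alajaji–Takahara, use the probabilities $\{P(A_i)\}$ and the weighted sums $\{\sum_j c_jP(A_i\cap A_j)\}$. We allow $k$ real weight vectors, chosen optimally for the given events and used optimally, and compare the result with the optimal lower bound from all individual and pairwise probabilities. We show that $\lfloor N/2\rfloor$ vectors always attain this optimum. In contrast, for every sufficiently large $N$ there are events whose pairwise probabilities force the union probability to be at least $1-27/N$, while no choice of at most $N/2-40\sqrt{N\ln N}$ vectors gives more than $39/N$. For all $k\ge1$ in this range, the worst-case loss is therefore of order $N$, as it is for the unweighted second-moment bound.

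## 1. Introduction

The best lower bound on $P(\bigcup_{i=1}^N A_i)$ in terms of $\{P(A_i)\}$ and $\{P(A_i\cap A_j)\}$ is the value $\ell_{\rm OPT}$ of a linear programming (LP) problem with exponentially many variables [12]. Optimal bounds from prescribed pairwise probabilities are NP-hard to compute in general [14], and much work has gone into tractable relaxations (see [2]).

One line of work replaces the pairwise probabilities by their row sums. It includes the de Caen (DC) bound [6], the Kuai–Alajaji–Takahara (KAT) bound [16] and the optimal bound for this information [19]. Yang, Alajaji and Takahara [20] introduced bounds, here called the YAT bounds, that use $\{\sum_jc_jP(A_i\cap A_j)\}$ for a tunable vector $c$. The Gallot–Kounias (GK) bound [9, 15] is also of this type. In the numerical examples of [20], tuning $c$ often gives a marked gain. This raises the question of how close to $\ell_{\rm OPT}$ one can get with better weights, better use of the weighted sums, or more weight vectors.

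In this paper we allow all three improvements at once. Let $\ell_k$ be the best bound obtainable from $k$ weight vectors, with no restriction on computation, and let $\rho(N,k)$ be the worst case of $\ell_{\rm OPT}/\ell_k$. We prove that, for all sufficiently large $N$,

$$
\frac N{40}\le\rho(N,k)\le\frac{(N+1)^2}{4N}\quad\text{if }1\le k\le \frac N2-40\sqrt{N\ln N},\qquad
\rho(N,k)=1\quad\text{if }k\ge\Big\lfloor \frac N2\Big\rfloor. \tag{1}
$$

The main result is the first inequality. To our knowledge, no lower bound of this order has been published even for $k=1$.

Two known limitations are related to (1). Linial and Nisan [17] showed that pairwise probabilities may leave the union probability undetermined up to a factor of order $N$. In our example they determine it almost exactly, so the loss comes from the weighted summation. Braun, Fiorini, Pokutta and Steurer [3] and Braverman and Moitra [4] showed that small LPs approximate the correlation polytope poorly. Their hard inequalities are squares of affine functions, each of which needs only one weight vector, so those results do not limit $\ell_k$.

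Our proofs borrow several ideas. Counting products of linear forms by inertia is familiar from Graham and Pollak [10]. We use a hypermetric inequality (see [7]) to double a coefficient repeatedly, in the spirit of the ill-conditioned $0/1$ systems of Alon and Vũ [1]. Our rank estimate is a counting argument of the kind used for matrix rigidity [18], combined with maximal-volume bases (see [11]).

Section 2 defines the bounds and gives their dual form. Section 3 states the results, and Section 4 constructs the example. The longer proofs are in the appendices.

## 2. Lower Bounds via Nonnegative Quadratic Polynomials

Let $N\geq 2$, and let $Z\in\{0,1\}^N$ be the indicator vector of the events. Put $\alpha=EZ$ and $\Sigma=EZZ^T$, so that $(\Sigma c)_i=\sum_jc_jP(A_i\cap A_j)$. We write $|z|$ for the number of ones in a $0/1$ vector $z$. For a real $N\times k$ matrix $C$ with columns $c^1,\dots,c^k$, define

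$$
\ell(C)=\min\Big\{\sum_{z\ne0}p_z:\ p_z\ge0,\quad \sum_{z\neq0}p_zz=\alpha,\quad \sum_{z\ne0}p_zzz^TC=\Sigma C\Big\},\tag{2}
$$

where $z$ ranges over $\{0,1\}^N$. The law of $Z$ is feasible. A minimizer therefore has total mass at most one and describes a system of events with the same $\alpha$ and $\Sigma C$. Hence $\ell(C)$ is the largest function of $(\alpha,\Sigma C)$ that is a lower bound for every system. We set

$$
\ell_k=\sup_{C\in\mathbb R^{N\times k}}\ell(C),\qquad \ell_{\rm OPT}=\ell(I_N),\qquad \rho(N,k)=\sup\frac{\ell_{\rm OPT}}{\ell_k}.
$$

The last supremum is over systems of $N$ events whose union has positive probability. Note that the weights in $\ell_k$ may depend on the whole system.

**Lemma 2.1.** *Let $\mathcal Q(C)$ be the set of functions*

$$
q(z)=1+a^Tz+\sum_{r=1}^k(z^Tb^r)(z^Tc^r),\qquad a,b^1,\dots,b^k\in\mathbb R^N,
$$

*that are nonnegative on $\{0,1\}^N$. Then $\ell(C)=\max_{q\in\mathcal Q(C)}(1-Eq(Z))$.*

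*Proof.* This is the dual of the feasible and bounded LP (2), with multipliers $-a$ and $-b^r$. ∎

In particular, $\mathcal Q(I_N)$ consists of all quadratic polynomials that are nonnegative on the cube and satisfy $q(0)=1$.

### 2.1. Relation to the YAT and GK bounds

The two YAT lower bounds are functions of $(\alpha,\Sigma c)$, so they are at most $\ell_1$ for every permitted $c$. The same holds for the DC and KAT bounds, where $c=\mathbf 1$, and for the GK bound, which equals $\max_c(c^T\alpha)^2/c^T\Sigma c$ [8]. Optimizing these bounds over subfamilies of the events [13] also gives at most $\ell_1$, since omitted events can be assigned weight zero.

### 2.2. Relation to the Chung–Erdős bound

The polynomial $q(z)=(1-2|z|/(N+1))^2$ belongs to $\mathcal Q(\mathbf1)$, and $1-q(z)\ge4N/(N+1)^2$ for $z\neq0$. Thus

$$
\ell_1\ge\ell(\mathbf 1)\ge\frac{4N}{(N+1)^2}\,P\Big(\bigcup_iA_i\Big)\ge\frac{4N}{(N+1)^2}\,\ell_{\rm OPT}.\tag{3}
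$$

This is the classical Kantorovich estimate, and it holds already for the second-moment bound of Chung and Erdős [5].

## 3. Bounds Using $\{P(A_i)\}$ and $k$ Weight Vectors

### 3.1. Exactness when $k\ge\lfloor N/2\rfloor$

**Theorem 3.1.** *For every system of $N$ events there is a real matrix $C$ with $\lfloor N/2\rfloor$ columns such that $\ell(C)=\ell_{\rm OPT}$.*

*Proof.* Since $z_i^2=z_i$, an optimal polynomial for $\ell_{\rm OPT}$ can be written as $q(z)=1+z^TQz$ with $Q$ symmetric. Let $\mu$ be the $\lceil N/2\rceil$-th largest eigenvalue of $Q$, and put $k=\lfloor N/2\rfloor$. Then $Q-\mu I$ has at most $k$ eigenvalues of each sign, so $Q-\mu I=\sum_{r=1}^k(e_re_r^T-f_rf_r^T)$ for some vectors $e_r,f_r$. On the cube,

$$
q(z)=1+\mu|z|+\sum_{r=1}^k\big(z^T(e_r-f_r)\big)\big(z^T(e_r+f_r)\big).
$$

Take $c^r=e_r+f_r$ and apply Lemma 2.1. ∎

**Remark 1** (Positive vs. real weights). The value $\ell(C)$ depends only on the column space of $C$, and it cannot decrease when that space grows. Hence the $\lfloor N/2\rfloor+1$ positive vectors $\mathbf1$ and $c^r+\kappa\mathbf1$, with $\kappa$ large, also attain $\ell_{\rm OPT}$.

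### 3.2. Linear loss when $k\le N/2-40\sqrt{N\ln N}$

**Theorem 3.2.** *For every sufficiently large $N$ there are events $A_1,\dots,A_N$ with $P(\bigcup_iA_i)=1$ such that*

$$
\ell_{\rm OPT}\ge1-\frac{27}N,\qquad\text{while}\qquad \ell_k\le\frac{39}N\quad\text{for all }k\le\frac N2-40\sqrt{N\ln N}.
$$

*Proof.* The events are constructed in Section 4, and the two estimates are proved in Appendix C. ∎

**Corollary 1.** *The relations (1) hold for all sufficiently large $N$.*

*Proof.* Combine (3) with Theorems 3.1 and 3.2, noting that $(N-27)/39\ge N/40$ for large $N$. ∎

**Remark 2** (The YAT bounds vs. $\ell_{\rm OPT}$). On this one system, every bound in Section 2.1 is at most $39/N$, whatever weights and subfamily are chosen. So is any refinement that uses the same information.

## 4. The Example

Most of the probability will lie on about $N/2$ outcomes, each belonging to only two events. A polynomial can certify a large union only if one particular coefficient is positive. A few further outcomes magnify this coefficient by repeated doubling. The remaining outcomes force the polynomial to copy the magnified coefficient onto every edge of a random graph. Its matrix then has nearly full rank, whatever its diagonal.

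Let $d$ be a sufficiently large integer, and put

$$
m=d^2,\quad s=\lceil50\sqrt{m\ln m}\rceil,\quad h=\lceil42\log_2m\rceil,\quad n=h+\lceil\log_2(10m^3)\rceil,\quad g_j=2^jm^2 .
$$

### 4.1. A matrix of stable rank

Split $\{1,\dots,m\}$ into groups $I_1,\dots,I_d$ of size $d$. Call an $m\times m$ matrix $F$ *admissible* if its entries have absolute value at most $m^4$, its entries between different groups vanish, and its off-diagonal entries within each group are equal. Such a matrix has $m+d$ parameters.

For each pair $\{i,j\}$ of indices in different groups, set at most one of the three numbers $R_{ij}=R_{ji}$, $B_{ij}$, $B_{ji}$ equal to one. There are thus four options per pair. All other entries of the $m\times m$ matrices $R$ and $B$ are zero. Define

$$
M(F)=\begin{pmatrix}R+F+B+B^T&R+F+B^T\\ R+F+B&R+F\end{pmatrix}.
$$

**Lemma 4.1.** *For large $d$, the matrices $R$ and $B$ can be chosen with the following property. If $F$ is admissible, then every real $2m\times2m$ matrix whose off-diagonal entries are within $m^{-34}$ of those of $M(F)$ has rank greater than $2m-2s$.*

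*Proof.* See Appendix A. ∎

We fix such a choice.

### 4.2. A quadratic polynomial and its cells

We use $0/1$ variables $X=\{x_1,\dots,x_m\}$, $Y=\{y_1,\dots,y_m\}$ and $w_1,\dots,w_d$. They form the *blocks* $V_a=\{w_a\}\cup\{x_i,y_i:i\in I_a\}$, whose union is denoted by $V$. We call $x_i$ and $y_i$ *partners*. For distinct $\beta,\gamma\in V$, define $H_{\beta\gamma}$ as follows.

- Within a block, $H_{\beta\gamma}=5m$ for partners and $H_{\beta\gamma}=3m$ otherwise.
- Between blocks, $H_{\beta\gamma}=1$ if $\beta$ or $\gamma$ is some $w_a$. Otherwise $H_{\beta\gamma}$ is the corresponding entry of the $0/1$ matrix $M(0)$, indexed by $x_1,\dots,x_m,y_1,\dots,y_m$.

A pair from different blocks is an *edge* if $H_{\beta\gamma}=1$ and a *non-edge* otherwise.

We also use variables $u_j,v_j$ for $0\le j\le n$ and $r_j$ for $1\le j\le n$. These are new, except that $u_h=w_1$ and $v_h=w_2$. All variables introduced so far are *base variables*. We identify a $0/1$ point with the set of variables equal to one. For a quadratic polynomial $q$ and $\beta\ne\gamma$, we write $q_{\beta\gamma}$ for the coefficient of $\beta\gamma$.

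Let $G$ be the quadratic polynomial with the following coefficients and no other terms:

- $g_hH_{\beta\gamma}$ on each pair in $V$;
- for $1\le j\le n$, the value $g_{j-1}$ on each pair in $\{u_{j-1},v_{j-1},u_j,r_j\}$, and $g_j$ between $v_j$ and each of these four variables;
- $-g_0$ between $\{u_0,v_0\}$ and $X$, and $-g_n$ between $\{u_n,v_n\}$ and $X\cup Y$.

Only pairs $\{u_j,v_j\}$ are mentioned more than once, and each mention gives the same coefficient $g_j$. We also put

$$
T=\tfrac12(|x|-1)(|x|-2),\qquad\text{so that }0\le T\le m^2 .
$$

The following $2d+n+4$ sets of points are called *cells*. Here $1\le a\le d$ and $1\le j\le n$.

| Cell | Points |
|---|---|
| $\mathscr C_1$ | $\emptyset$, the singletons in $V$, and the non-edges |
| $\mathscr C_{2,a}$ | the singletons and the non-partner pairs in $V_a$ |
| $\mathscr C_3$ | the singletons and the pairs in $\{w_1,\dots,w_d\}$ |
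| $\mathscr C_{4,a}$ | $V_a\setminus\{\beta\}$ and $(V_a\setminus\{\beta\})\cup\{\gamma\}$, for $\beta\in V_a$ and edges $\{\beta,\gamma\}$ |
| $\mathscr C_{5,j}$ | the subsets of $\{u_{j-1},v_{j-1},u_j,r_j,v_j\}$ on which $\omega_j:=u_{j-1}+v_{j-1}+u_j+r_j+2v_j$ is $2$ or $3$ |
| $\mathscr C_6$ | $X\cup\{u_0,v_0\}$, $\ Y\cup\{u_0\}$, $\ Y\cup\{v_0\}$ |
| $\mathscr C_7$ | $X\cup Y\cup\{u_n,v_n\}$, $\ \{u_n\}$, $\ \{v_n\}$ |

In addition, let $\mathscr T$ be the set of points with $x+y=\mathbf 1$ and all other base variables zero.

**Lemma 4.2.** *If $\mathscr C$ is $\mathscr T$ or a cell other than $\mathscr C_6$, there is an affine function $L_{\mathscr C}$ such that $G+L_{\mathscr C}$ is nonnegative on the cube and vanishes on $\mathscr C$. For $\mathscr C=\mathscr C_6$, the same holds with $G+T$ in place of $G$.*

*Proof.* See Appendix B. ∎

### 4.3. The events

Add one variable $\phi_{\mathscr C}$, called a *flag*, for each cell. A point of $\mathscr C$ is *flagged* by setting $\phi_{\mathscr C}=1$ and all other flags to zero. Let $\nu$ be the sum of the following masses:

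1. mass $1$ on each point $\sigma_i=(Y\setminus\{y_i\})\cup\{x_i\}$, $1\le i\le m$, with all flags zero;
2. mass $2$ on each flagged point of $\mathscr C_6$;
3. for $1\le j\le h$, masses $2^{1-j}\cdot(2,2,1,1)$ on the flagged points $\{u_j,r_j\}$, $\{u_{j-1},v_{j-1},r_j\}$, $\{u_{j-1},v_{j-1},u_j\}$, $\{v_j\}$ of $\mathscr C_{5,j}$;
4. mass $m^{-5}$ on every flagged point of every cell.

The cells have $O(m^2)$ points in all, so item 4 contributes at most $m^{-2}$. Item 3 contributes less than $12$. The total mass $W$ therefore satisfies

$$
m\le W\le m+18+m^{-2}.\tag{4}
$$

Our probability measure is $\nu/W$. Each base variable or flag $\beta\notin Y$ gives the event $\{\beta=1\}$, and each $y_i$ gives the event $\{y_i=0\}$. The only point outside the union is $o=Y$, with all flags zero. It has no mass, so the union has probability one.

There are $2m+3d+4n+4$ events. Given $N$, take the largest $d$ for which this number is at most $N$, and add empty events to reach $N$. Then, for large $N$,

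$$
m=\frac N2-O(\sqrt N),\qquad m-s\ge\frac N2-40\sqrt{N\ln N}.\tag{5}
$$

## 5. Conclusion

For large $N$, the worst-case loss of lower bounds based on weighted sums remains of order $N$ until the number of weight vectors is within $O(\sqrt{N\ln N})$ of $N/2$, and it disappears at $\lfloor N/2\rfloor$. We have not determined $\rho(N,k)$ inside this window, or the best constant in (1). The example needs large $N$ and does not conflict with the good performance of weighted bounds on the small systems in [20].

## Appendix A. Proof of Lemma 4.1

We use Euclidean and spectral norms. Put $\tau=m^{-32}$ and $\Pi=(I_m\ \ I_m)$. The matrices $M(F)$, $B$ and $R+F+B$ all have norm at most $m^6$.

**Two facts.** First, every $s$-dimensional subspace of $\mathbb R^m$ has an *$S$-basis* for some set $S$ of $s$ indices. By this we mean a basis $(t_j)_{j\in S}$ in which $t_j$ is $1$ at $j$, is $0$ on the rest of $S$, and has all entries in $[-1,1]$. To obtain one, take any basis matrix, choose $s$ rows with the largest absolute determinant, and apply Cramer's rule.

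Second, let $K,K'$ be square matrices of norm at most $m^6$, and let $D,D'$ be diagonal with $|\arctan D_{ii}-\arctan D'_{ii}|\le\tau$ for all $i$. Suppose that $\|(K+D)z\|\le\delta\|z\|$ and $\|(K'+D')^Tz'\|\le\delta\|z'\|$, where $\delta\le1$. Then

$$
|z'^T(K-K')z|\le(2\delta+2m^{-20})\,\|z\|\,\|z'\|.\tag{6}
$$

Indeed, the left side is at most $2\delta\|z\|\|z'\|+|z'^T(D-D')z|$. The formula for a difference of tangents gives $|D_{ii}-D'_{ii}|\le\tau\sqrt{1+D_{ii}^2}\sqrt{1+D_{ii}'^2}$. Moreover, $\|z\|^2+\|Dz\|^2\le2m^{12}\|z\|^2$, and likewise for $z'$ and $D'$. The Cauchy–Schwarz inequality now yields (6).

**Two ways to fail.** We say that a choice $(R,B)$ has

- *type I* if there are a diagonal $D$ and an $s$-dimensional subspace of $\mathbb R^m$ on which $\|(B+D)y\|\le m^{-2}\|y\|$;
- *type II* if there are an admissible $F$, a diagonal $D$ and an $s$-dimensional subspace of $\mathbb R^{2m}$ on which $\|(M(F)+D)z\|\le\tau\|z\|$ and $\|\Pi z\|\ge m^{-9}\|z\|$.

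Suppose the conclusion of the lemma fails for $(R,B)$. Since $2m\cdot m^{-34}\le\tau$, there are $F$, $D$ and a subspace of dimension $2s$ on which $\|(M(F)+D)z\|\le\tau\|z\|$. Diagonalize the form $\|\Pi z\|^2-m^{-18}\|z\|^2$ on this subspace. If the form is nonnegative on an $s$-dimensional subspace, the choice has type II.

Otherwise it is nonpositive on an $s$-dimensional subspace. For $z=(x,y)$ in that subspace, $\|z\|^2\le2\|\Pi z\|^2+3\|y\|^2$, so $\|y\|\ge\|z\|/2$. Let $D_2$ be the lower diagonal block of $D$. The lower half of $(M(F)+D)z$ equals $(R+F+B)\Pi z-(B-D_2)y$. Hence

$$
\|(B-D_2)y\|\le(m^{-3}+\tau)\|z\|\le m^{-2}\|y\|.
$$

The map $z\mapsto y$ is injective on the subspace, so the choice has type I. It remains to show that some choice has neither type.

**Counting type I.** Partition $\mathbb R$ into intervals of length $\tau$. For each choice of type I, fix a witness $D$ and an $S$-basis of its subspace. Since $B+D$ and its transpose have the same singular values, the transpose also has such a subspace. Fix an $S'$-basis of it. The *label* of the choice consists of $S$, $S'$ and the intervals containing the numbers $\arctan D_{ii}$.

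Suppose two choices have the same label and $B=B'$ outside $S'\times S$. For $i\in S'$ and $j\in S$, apply (6) to the $j$-th vector of the $S$-basis of the first choice and the $i$-th vector of the $S'$-basis of the second. This gives

$$
|B_{ij}-B'_{ij}|\le m(2m^{-2}+2m^{-20})<1,
$$

so $B=B'$. Thus a choice of type I is determined by its label, the matrix $R$, and the entries of $B$ outside $S'\times S$.

**Counting type II.** For each choice of type II, fix witnesses $F,D$ and a subspace. The map $\Pi$ is injective on the subspace. Choose vectors $z_j$ in it whose images $t_j=\Pi z_j$ form an $S$-basis of its image. Then $\|z_j\|\le m^{19/2}$. The label now consists of $S$ and the intervals containing the numbers $\arctan D_{ii}$ and the $m+d$ parameters of $F$.

Suppose two choices have the same label, $B=B'$, and $R=R'$ outside $S\times S$. Their matrices $M$ differ by $\Pi^T(R-R'+F-F')\Pi$. For $i,j\in S$ we have $|t_i'^T(F-F')t_j|\le m^2\tau$, so (6) gives

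$$
|R_{ij}-R'_{ij}|\le m^2\tau+m^{19}(2\tau+2m^{-20})<1 .
$$

Thus a choice of type II is determined by its label, the matrix $B$, and the entries of $R$ outside $S\times S$.

**Conclusion.** For each type, the number of labels is at most $4^m(m^{33})^{2m}(m^{37})^{2m}\le m^{141m}$. Given a label, at least $s(s-d)/2\ge s^2/4$ unordered pairs from different groups have an entry omitted from the determining data. For each such pair, two of the four options give the same data, so at most three possibilities remain. The proportion of choices having either type is therefore at most

$$
2m^{141m}(3/4)^{s^2/4}\le2m^{141m}m^{-179m}<1.\qquad∎
$$

## Appendix B. Proof of Lemma 4.2

Suppose all points of $\mathscr C$ are subsets of a set $U$ of variables. It suffices to find a nonnegative quadratic polynomial on $\{0,1\}^U$ that vanishes on $\mathscr C$ and has the required coefficients on pairs in $U$. Nonnegativity on the whole cube then follows by adding a large multiple of the sum of the variables outside $U$.

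**The cells $\mathscr C_1$, $\mathscr C_{2,a}$, $\mathscr C_3$ and $\mathscr C_{5,j}$.** For $\mathscr C_1$, take $U=V$ and use $G$ itself. For $\mathscr C_{2,a}$ and $\mathscr C_3$, let $t$ be the sum of the variables in $V_a$ and in $\{w_1,\dots,w_d\}$, respectively. Use

$$
g_h\Big(\frac{3m}2(t-1)(t-2)+2m\sum_{i\in I_a}x_iy_i\Big)\qquad\text{and}\qquad \frac{g_h}2(t-1)(t-2).
$$

For $\mathscr C_{5,j}$, use the hypermetric polynomial $\frac12g_{j-1}(\omega_j-2)(\omega_j-3)$.

**The cell $\mathscr C_{4,a}$.** Take $U=V$ and use $g_h$ times

$$
\sum_{\{\beta,\beta'\}\subseteq V_a}H_{\beta\beta'}(1-\beta)(1-\beta')+\sum_{\gamma\in V\setminus V_a}\gamma\Big(1-\sum_{\beta\in V_a}H_{\beta\gamma}(1-\beta)\Big)+\sum_{\{\gamma,\gamma'\}\subseteq V\setminus V_a}H_{\gamma\gamma'}\gamma\gamma'.
$$

This expression vanishes on the cell. Let $t$ be the number of zeros in $V_a$. If $t\le1$, every term is nonnegative. If $t\ge2$, the expression is at least $3m\binom t2-|V|(t-1)\ge0$, since $|V|\le3m$.

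**The set $\mathscr T$.** Take $U=X\cup Y$, put $\Delta_i=x_i+y_i-1$, and use $g_hH_0$, where

$$
H_0=m\sum_i\Delta_i^2+\frac{3m}2\sum_a\Big(\sum_{i\in I_a}\Delta_i\Big)^2+\sum_{i<j}R_{ij}\Delta_i\Delta_j+\sum_{i,j}B_{ij}\Delta_ix_j .
$$

The pair coefficients of $H_0$ are the numbers $H_{\beta\gamma}$, and $H_0$ vanishes on $\mathscr T$. Since $R_{ij}+B_{ij}\le1$, the last two sums together have absolute value at most $m\sum_i|\Delta_i|=m\sum_i\Delta_i^2$. Hence $H_0\ge0$.

**The cells $\mathscr C_6$ and $\mathscr C_7$.** Let $f(\xi)=\sum_{i<j}f_{ij}\xi_i\xi_j$ have nonnegative coefficients with sum $\pi\le g$. Define

$$
\Phi=f(\mathbf1-\xi)-\pi(1-uv)+(g-\pi)(1-u)(1-v)+g|\xi|(2-u-v).
$$

Up to an affine function, $\Phi$ equals $f(\xi)+guv-g(u+v)|\xi|$. If $u=v=1$, then $\Phi=f(\mathbf1-\xi)\geq0$. If $uv=0$, then $\Phi\ge g-\pi\geq0$ for $\xi\ne0$, and $\Phi=(g-\pi)(1-u)(1-v)$ for $\xi=0$. So $\Phi$ is nonnegative and vanishes at $(\mathbf1,1,1)$, $(0,1,0)$ and $(0,0,1)$.

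For $\mathscr C_6$, use $g_hH_0+\Phi$ with $\xi=x$, $f=\sum_{i<j}x_ix_j$, $(u,v)=(u_0,v_0)$ and $g=g_0$.

For $\mathscr C_7$, use $\Phi$ with $\xi=(x,y)$, $(u,v)=(u_n,v_n)$ and $g=g_n$, where $f$ is the part of $G$ on $X\cup Y$. This is allowed because $\pi\le5m\binom{2m}2g_h\le10m^3g_h\le g_n$. ∎

## Appendix C. Proof of Theorem 3.2

We express the polynomials of Lemma 2.1 in the variables of Section 4, setting the indicators of the empty events to zero. The normalization becomes $q(o)=1$. Complementing the variables $y_i$ is an affine substitution, so a member of $\mathcal Q(C)$ is still an affine function plus $k$ products of linear forms.

**Step 1: the lower bound on $\ell_{\rm OPT}$.** For a large constant $\kappa$, let

$$
q^*=T+G+L_{\mathscr T}+\sum_{\mathscr C}\phi_{\mathscr C}(L_{\mathscr C}-L_{\mathscr T})+\kappa\sum_{\mathscr C\ne\mathscr C'}\phi_{\mathscr C}\phi_{\mathscr C'},
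$$

where the sums are over cells. This polynomial is quadratic. It is nonnegative by Lemma 4.2 when at most one flag is set, and by the choice of $\kappa$ otherwise. Since $o,\sigma_i\in\mathscr T$, we have $q^*(o)=1$ and $q^*(\sigma_i)=0$.

Moreover, $q^*$ vanishes at the flagged points of $\mathscr C_6$ and equals $T$ at those of the other cells. As $T=1$ on each $\mathscr C_{5,j}$, we get $\int q^*d\nu\le12+m^2\cdot m^{-2}=13$. By (4), (5) and Lemma 2.1, $\ell_{\rm OPT}\ge1-13/m\ge1-27/N$.

For the rest of the proof, fix $k\le m-s$, a matrix $C$ with $k$ columns, and $q\in\mathcal Q(C)$. We must bound $1-Eq$, so we may assume $Eq<1$. Then $\int q\,d\nu\le2m$, and item 4 in the definition of $\nu$ gives

$$
0\le q\le\varepsilon:=2m^6\quad\text{at every flagged point of every cell.}\tag{7}
$$

When working with a cell, we evaluate $q$ with only that cell's flag set. The coefficients $q_{\beta\gamma}$ on pairs of base variables do not depend on the flags. Put $\lambda_j=q_{u_jv_j}$ and $\lambda=\lambda_h=q_{w_1w_2}$.

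**Step 2: two identities.** Both identities below are verified by checking each monomial of degree at most two.

Let $f(\xi,u,v)$ be a multilinear quadratic polynomial, and let $\bar f$ be the average of $f(\xi,1,1)$ over all $0/1$ vectors $\xi$. Then

$$
\tfrac12\sum_{i<j}f_{\xi_i\xi_j}-f_{uv}=f(\mathbf1,1,1)+f(0,1,0)+f(0,0,1)-2\bar f-f(0,0,0).\tag{8}
$$

For the cell $\mathscr C_{5,j}$, abbreviate $(u_{j-1},v_{j-1},u_j,v_j,r_j)$ to $(u,v,u',v',r)$. Then

$$
2\lambda_{j-1}-\lambda_j=P_j^+-P_j^-,\tag{9}
$$

where

$$
\begin{aligned}
P_j^+&=2q(\{u',r\})+2q(\{u,v,r\})+q(\{u,v,u'\})+q(\{v'\}),\\
P_j^-&=q(\{u,u',r\})+q(\{v,u',r\})+q(\{u,r\})+q(\{v,r\})+q(\{u,v\})+q(\{u',v'\}).
\end{aligned}
$$

All ten points lie in $\mathscr C_{5,j}$.

**Step 3: a good bound requires a large $\lambda$.** Substitute $y=\mathbf1-x$ in $q$, and let $\Lambda$ be the sum of the resulting coefficients of $x_ix_j$ over $i<j$. With all flags zero,

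$$
\sum_iq(\sigma_i)=(m-1)q(o)+q(X)-\Lambda\ge m-1-\Lambda .
$$

Let $P_0$ be the sum of $q$ over the three flagged points of $\mathscr C_6$. Apply (8) after the same substitution, with $(\xi,u,v)=(x,u_0,v_0)$. Since $q\ge0$, we get $\Lambda\le2\lambda_0+2P_0$. By (9), $\lambda_{j-1}\le(\lambda_j+P_j^+)/2$, and hence

$$
2\lambda_0\le2^{1-h}\lambda+\sum_{j=1}^h2^{1-j}P_j^+ .
$$

Items 1–3 in the definition of $\nu$ now give

$$
\int q\,d\nu\ \ge\ \sum_iq(\sigma_i)+2P_0+\sum_{j=1}^h2^{1-j}P_j^+\ \ge\ m-1-2^{1-h}\lambda.\tag{10}
$$

**Step 4: the coefficients on $V$.** Combine (7) and $q\ge0$ with the formula

$$
q_{\beta\gamma}=q(\{\beta,\gamma\})-q(\{\beta\})-q(\{\gamma\})+q(\emptyset).
$$

This has three consequences.

- By $\mathscr C_1$, we have $q_{\beta\gamma}\ge-2\varepsilon$ for every pair in $V$, and $|q_{\beta\gamma}|\le2\varepsilon$ for non-edges.
- By $\mathscr C_{2,a}$, the coefficients of any two non-partner pairs in $V_a$ differ by at most $3\varepsilon$.
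- By $\mathscr C_3$, we have $|q_{w_aw_b}-\lambda|\le3\varepsilon$ for $a\neq b$.

Now let $\{\beta,\gamma\}$ be an edge with $\beta\in V_a$ and $\gamma\in V_b$. With the flag of $\mathscr C_{4,a}$ set,

$$
q\big((V_a\setminus\{\beta\})\cup\{\gamma\}\big)-q(V_a\setminus\{\beta\})=\big[q(V_a\cup\{\gamma\})-q(V_a)\big]-q_{\beta\gamma}.
$$

The left side has absolute value at most $\varepsilon$, and the bracket does not depend on $\beta$. Since $\{w_a,\gamma\}$ is also an edge, $|q_{\beta\gamma}-q_{w_a\gamma}|\le2\varepsilon$. The same argument with $\mathscr C_{4,b}$ gives $|q_{w_a\gamma}-q_{w_aw_b}|\le2\varepsilon$. Therefore $|q_{\beta\gamma}-\lambda|\le7\varepsilon$ for every edge.

**Step 5: $\lambda\le m^{41}$.** Suppose that $\lambda>m^{41}$. By (7) and (9), $\lambda_j\le2\lambda_{j-1}+6\varepsilon$, so

$$
\lambda_n+6\varepsilon\le2^{n-h}(\lambda+6\varepsilon)\le40m^3\lambda .
$$

Apply (8) to $\mathscr C_7$. It shows that the coefficients of the pairs in $X\cup Y$ have sum at most $2\lambda_n+6\varepsilon\le80m^3\lambda$. There are at most $2m^2$ of them, and each is at least $-2\varepsilon$. Each therefore has absolute value at most $m^4\lambda$.

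Define $F_{ii}=q_{x_iy_i}/\lambda$. In each group $I_a$, choose two indices $i\neq j$ and let all off-diagonal entries of $F$ in that group equal $q_{x_ix_j}/\lambda$. Set the other entries to zero. Then $F$ is admissible. By Step 4, for each pair in $X\cup Y$, the number $q_{\beta\gamma}/\lambda$ is within $7\varepsilon/\lambda\le m^{-34}$ of the corresponding entry of $M(F)$.

On the other hand, $q$ is an affine function plus $k$ products of linear forms. Let $b^r,c^r$ be the coefficient vectors of these forms, restricted to $X\cup Y$. The numbers $q_{\beta\gamma}/\lambda$ are the off-diagonal entries of

$$
\frac1\lambda\sum_{r=1}^k\big(b^r(c^r)^T+c^r(b^r)^T\big).
$$

This matrix has rank at most $2k\le2m-2s$, which contradicts Lemma 4.1.

**Step 6: the upper bound on $\ell_k$.** Since $2^h\ge m^{42}$, Step 5 and (10) give $\int q\,d\nu\ge m-1-2/m$. By (4) and (5), for large $N$,

$$
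1-Eq=\frac{W-\int q\,d\nu}W\le\frac{19+3/m}m\le\frac{39}N .
$$

This holds for every $q\in\mathcal Q(C)$ and every $C$ with at most $m-s$ columns. Lemma 2.1 and (5) complete the proof. ∎
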